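\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{normal}{3pt}{3pt}{}{}{\itshape}{:}{.5em}{}
\theoremstyle{normal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Hb}{\mathcal{H}_b}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Reed--Muller Codes Asymptotically Meet the Cut-Set Bound on
Binary-Input Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly chosen word of a binary Reed--Muller code of length $N=2^m$
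is sent over independent binary-input discrete channels. The channels are
known to the receiver, and they need be \emph{neither symmetric nor
identical}. We prove that the equivocation equals an elementary cut-set
lower bound up to $O(N\log m/\sqrt m)$. To this accuracy, it depends on
the channels only through their symmetric capacities. When the cut-set
conditions hold with a fixed margin, the average block error probability
of maximum-likelihood decoding is at most $2^{-2^{\Omega(\sqrt m)}}$. In
particular, Reed--Muller codes and \emph{all} of their cosets achieve the
symmetric capacity of every binary-input discrete memoryless channel.
Earlier results need a symmetric channel or a random coset.
\end{abstract}

{\em\textbf{KeyWords: Reed--Muller codes, asymmetric channels, symmetric
capacity, Bhattacharyya parameter, cut-set bound.}}

\section{Introduction}

The analysis of polar codes in \cite{arikan} passes back and forth between
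two parameters of a binary-input channel $W$, the \emph{symmetric
capacity} $I(W)$ and the \emph{Bhattacharyya parameter} $Z(W)$. The tight
relation between them is
\begin{equation}\label{eq:kesal}
1-Z(W)\le I(W)\le 1-\Hb\!\left(\tfrac{1-\sqrt{1-Z^2(W)}}{2}\right),
\end{equation}
where $\Hb$ is the binary entropy function. It is given in \cite{fabregas}
for symmetric channels. Kesal \cite{kesal} proved it without symmetry, for
the Shannon capacity as well. Here we ask whether symmetry can also be
removed from the \emph{coding theorem} for a specific family of codes.

Reed--Muller (RM) codes achieve capacity on the erasure channel
\cite{kudekar}. On every binary-input \emph{symmetric} memoryless channel
they do so with vanishing bit error \cite{reeves} and with vanishing block
error \cite{abbe}; see also \cite{yet}. For an asymmetric channel, the
known remedy is to add to the codeword a random vector that the receiver
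knows \cite[Sec.~6.2]{gallager}, \cite{fsc}. This shows that most cosets
of the code are good. It does not name one, and it says nothing about the
code itself.

The same gap appears for the frozen bits of polar codes
\cite[Thms.~3 and~4]{arikan}. For low-density parity-check ensembles it
closes as the check degrees grow \cite{wang}. For a general linear code
the coset does matter. On the Z-channel with crossover probability $1/2$,
the code $\{00,11\}$ conveys about $0.549$ bits and its coset $\{01,10\}$
conveys $0.5$ bits. Direct sums make this difference linear in the length.

We show that no random vector is needed for RM codes. In fact we allow
each coordinate $v$ to use its own binary-input discrete channel $W_v$,
known to the receiver. Let $X$ be a uniform word of $\RM(r,m)$, let $Y$ be
the output, and let $\kappa_r(B)$ be the dimension of the subcode
supported on a set $B$ of coordinates. Even if every other coordinate is
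revealed, $\kappa_r(B)$ bits must still cross the channels in $B$. Hence
the equivocation is at least
\[
\Delta=\max_{B}\Big[\kappa_r(B)-\sum_{v\in B}I(W_v)\Big].
\]
We prove that this cut-set bound is asymptotically exact:
\begin{equation}\label{eq:main}
\Delta\le \Ent(X\mid Y)\le \Delta+O\!\left(\frac{N\log m}{\sqrt m}\right),
\end{equation}
uniformly in $r$ and in the channels, where $N=2^m$.

The same sets decide block decoding. Fix $\gamma>0$. If
$\kappa_r(B)\le\sum_{v\in B}(I(W_v)-\gamma)$ for all $B$, then the average
maximum-likelihood (ML) error probability is at most
$2^{-2^{\gamma^2\sqrt m/20}}$ for large $m$. This is the order of decay
proved in \cite{abbe} for a symmetric channel. If instead
$\kappa_r(B)\ge\sum_{v\in B}(I(W_v)+\gamma)$ for some nonempty $B$, then
the error probability tends to one, provided that $r\ge1$ and
$m-r\to\infty$.

Passing to a coset only exchanges the two inputs of some of the channels.
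It follows that every coset achieves the symmetric capacity of every
binary-input discrete memoryless channel. To our knowledge,
\eqref{eq:main} is new even when the channels are symmetric but of
different types. It is not a property of all good linear codes: Hassani,
Kudekar, Mondelli and Urbanke \cite{hkmu} construct codes of rate $R$ that
achieve capacity on the erasure channel and fail on every symmetric
channel with $Z(W)\ge1-R$.

Our proof takes two ideas from earlier work. The first is to restrict the
code to large flats and use an area-type argument to get a weak estimate
of one bit \cite{kudekar,reeves,abbe}. The second is to combine such
restrictions by treating the Bhattacharyya parameter as an exponential
moment, which is done for symmetric channels in \cite{yet}.

The symmetric setting has two conveniences that we lose. There, the
transmitted word can be fixed, so that independent noise is the only
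randomness. Here the quality of an estimate depends on the transmitted
word, whose bits are dependent. We control this by an entropy inequality
for restrictions of polynomials to subspaces. There, also, all coordinates
are equivalent. Here they are not, and we decode them one at a time in an
order found by averaging. Both sides of \eqref{eq:kesal} are used, on
auxiliary channels that need not be symmetric.

Section~\ref{sec:notation} fixes the notation, and
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:flats} establishes the inequality for the Bhattacharyya
parameter on which the upper bounds of Section~\ref{sec:upper} rest.

\section{Notation}\label{sec:notation}

All channels have input alphabet $\{0,1\}$ and a finite output alphabet.
No bound below depends on the size of that alphabet. Logarithms and
entropies are in bits, and $\ln$ is the natural logarithm.

\begin{definition}[Channel Parameters]
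The \emph{symmetric capacity} $I(W)$ is the mutual information across $W$
under a uniform input. The \emph{Bhattacharyya parameter} is
\[
Z(W)\triangleq\sum_y\sqrt{W(y\mid0)\,W(y\mid1)}.
\]
\end{definition}

\begin{fact}[\cite{kesal}]\label{fact:kesal}
The function $F(z)=\Hb\big((1-\sqrt{1-z^2})/2\big)$ is convex on $[0,1]$,
and every channel satisfies $1-Z(W)\le I(W)\le1-F(Z(W))$.
\end{fact}

Since $F(1)=1$ and $F'(1)=1/\ln2$, the tangent at $z=1$ gives
\begin{equation}\label{eq:IZ}
1-I(W)\le Z(W)\le 1-I(W)\ln2.
\end{equation}
We also need Finner's generalization of H\"older's inequality.

\begin{fact}[\cite{finner}]\label{fact:finner}
Let $g_1,\dots,g_t$ be nonnegative functions of finitely many independent
random variables, and let $c>0$. If each variable is an argument of at
most $1/c$ of the functions, then
$\E\prod_i g_i^{\,c}\le\prod_i(\E g_i)^c$.
\end{fact}

Coordinates are indexed by $\Lambda=\mathbb F_2^m$, with $m\ge2$ and
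$N=2^m$. For $0\le r\le m$, the code $\RM(r,m)$ consists of the functions
$\Lambda\to\mathbb F_2$ of degree at most $r$. It is invariant under
invertible affine maps of $\Lambda$. Its minimum distance is $2^{m-r}$,
and for $r<m$ its dual is $\RM(m-r-1,m)$ \cite[Ch.~13]{ms}. Its
restriction to a flat (an affine subspace) consists of all functions of
degree at most $r$ on that flat. Its rate is
$R_r=2^{-m}\sum_{j\le r}\binom mj$. As $\binom mj\le 2^m/\sqrt m$, we have
\begin{equation}\label{eq:rate}
R_{r+k}-R_r\le k/\sqrt m .
\end{equation}
If $r<m/5$, then
\begin{equation}\label{eq:small}
NR_r\le2^{m\Hb(1/5)}\le2^{0.73m}.
\end{equation}

Throughout, $X$ is uniform on $\RM(r,m)$. Given $X$, the outputs $Y_v$ are
independent with laws $W_v(\cdot\mid X_v)$. We put $I_v=I(W_v)$ and
$X_B=(X_v)_{v\in B}$. The symbol $P_e$ denotes the block error
probability, averaged over $X$, of the ML decoder that knows all the
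$W_v$.

\begin{definition}[Cut-Set Quantities]
For $B\subseteq\Lambda$, let $\kappa_r(B)$ be the dimension of the space
of words of $\RM(r,m)$ that vanish outside $B$. Equivalently,
$\kappa_r(B)=\Ent(X\mid X_{\Lambda\setminus B})$. The \emph{deficiency}
and the \emph{margin} are
\begin{align*}
\Delta&\triangleq\max_{B}\Big[\kappa_r(B)-\sum_{v\in B}I_v\Big],\\
\Gamma&\triangleq\min_{B\ne\emptyset}\frac1{|B|}
\Big[\sum_{v\in B}I_v-\kappa_r(B)\Big].
\end{align*}
\end{definition}

The empty set shows that $\Delta\ge0$. Both quantities involve the
channels only through the numbers $I_v$.

\section{Generalized Lower Bound}\label{sec:lower}

The lower bounds come from the standard converse arguments, applied after
the coordinates outside a set have been revealed.

\begin{theorem}\label{thm:lower}
For all $r$ and all channels, $\Ent(X\mid Y)\ge\Delta$. Moreover, let
$r\ge1$ and $\gamma>0$, and suppose that a nonempty set $B$ satisfies
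$\kappa_r(B)\ge\sum_{v\in B}(I_v+\gamma)$. Then $|B|\ge2^{m-r}$ and
\begin{equation}\label{eq:strong}
P_e\ge1-\frac{14}{\gamma^2|B|}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $X_v$ is uniform, so for any set $B$
\[
\MI(X;Y\mid X_{\Lambda\setminus B})
\le\sum_{v\in B}\big[\Ent(Y_v)-\Ent(Y_v\mid X_v)\big]=\sum_{v\in B}I_v .
\]
Thus $\Ent(X\mid Y)\ge\Ent(X\mid Y,X_{\Lambda\setminus B})\ge
\kappa_r(B)-\sum_{v\in B}I_v$, which is the first claim.

Now take $B$ as in the second claim. It supports a nonzero codeword, so
$|B|\ge2^{m-r}$. Also $\gamma\le1$, because $\kappa_r(B)\le|B|$. Let $Q_v$
be the law of $Y_v$, and put
\[
\imath=\sum_{v\in B}\log\frac{W_v(Y_v\mid X_v)}{Q_v(Y_v)},
\qquad t=\frac{\gamma|B|}2 .
\]
The $v$th term has mean $I_v$ and equals $1+\log\Pr(X_v\mid Y_v)$. Its
variance is therefore at most $2\max_{0<p\le1}p\log^2p<3$. The terms are
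pairwise independent, because the code contains all affine functions.
Chebyshev's inequality gives
\[
\Pr\big(\imath>\kappa_r(B)-t\big)\le\frac{3|B|}{t^2}
=\frac{12}{\gamma^2|B|}.
\]

Reveal $X_{\Lambda\setminus B}$ to the decoder, which can only help. It
must then choose among $2^{\kappa_r(B)}$ equally likely words using $Y_B$.
When $\imath\le\kappa_r(B)-t$, the likelihood of the transmitted word is
at most $2^{\kappa_r(B)-t}\prod_{v\in B}Q_v(Y_v)$. The decision regions
are disjoint, so the probability that this occurs and the decision is
correct is at most $2^{-t}\le1/t\le2/(\gamma^2|B|)$. Adding the two
probabilities proves \eqref{eq:strong}.
\end{proof}

\section{The Bhattacharyya Parameter over Flats}\label{sec:flats}

In this section $r\ge1$, $k\ge0$ and $r+k\le m-1$. Let $\cU$ be the set of
linear subspaces of $\Lambda$ of codimension $k$, and let $\avg_U$ denote
the uniform average over $\cU$. Define
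\begin{equation}\label{eq:lambda}
D_n(s)\triangleq\sum_{j=1}^s\binom nj,\qquad
\lambda\triangleq\frac{D_m(r)}{D_{m-k}(r)} .
\end{equation}

We record two properties of these numbers. First,
$\binom{m-k}j/\binom mj$ is nonincreasing in $j$. Hence
$D_{m-k}(s)/D_m(s)$ is nonincreasing in $s$ for $1\le s\le m$, and so
\begin{align}
D_m(s)&\le\lambda D_{m-k}(s)\qquad(0\le s\le r),\label{eq:ratio}\\
\lambda&\le(2^m-1)/(2^{m-k}-1).\label{eq:read}
\end{align}

Second, let $r<n\le m$. Then $D_{n-1}(r)=(1-\bar\jmath/n)D_n(r)$, where
$\bar\jmath$ is the mean of $j\in\{1,\dots,r\}$ under the weights
$\binom nj$. Since $\binom nj\le\binom n{r-j}$ for $j\le r/2$, we have
$\bar\jmath\ge r/2$. Multiplying over $n=m-k+1,\dots,m$ yields
\begin{equation}\label{eq:growth}
\lambda\ge e^{kr/(2m)} .
\end{equation}

Let $\cP_s$ be the space of multilinear polynomials in $u_1,\dots,u_m$ of
degree at most $s$ with zero constant term. It has dimension $D_m(s)$. For
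$U\in\cU$, let $\pi_U$ be restriction to $U$, so that $\pi_U\cP_s$ has
dimension $D_{m-k}(s)$. The next lemma goes back to Delsarte
\cite{delsarte}. We include a short proof.

\begin{lemma}\label{lem:invariant}
A subspace $\cS\subseteq\cP_r$ that is invariant under all invertible
linear changes of variables equals $\cP_s$ for some $0\le s\le r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Write $u_L=\prod_{i\in L}u_i$, and let $\partial_i$ be the formal
derivative in $u_i$. For $i\ne j$, the substitution $u_i\mapsto u_i+u_j$
sends $f$ to $f+u_j\partial_if$. Thus $\cS$ is closed under the operators
$E_{ij}=u_j\partial_i$.

Suppose that $\cS\ne\{0\}$. Let $f\in\cS$ have the largest degree $s$, and
let $u_A$ be a monomial of $f$ with $|A|=s$. As $s<m$, there is an index
$j\notin A$. Given $1\le t\le s$, choose $J\subseteq A$ with $|J|=s-t+1$.
Because $u_j^2=u_j$,
\[
g_t\triangleq\Big(\prod_{i\in J}E_{ij}\Big)f
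=u_j\Big(\prod_{i\in J}\partial_i\Big)f\in\cS .
\]
The iterated derivative has degree $t-1$ and contains $u_{A\setminus J}$.
Therefore $g_t$ contains $u_ju_{A\setminus J}$ and has degree exactly $t$.

We show by induction that $\cP_t\subseteq\cS$ for $t\le s$. The case $t=0$
is trivial. Assume $\cP_{t-1}\subseteq\cS$ and compute modulo $\cP_{t-1}$,
which every $E_{il}$ preserves. For $|L|=t$, the operator $E_{li}E_{il}$
fixes $u_L$ if $i\in L$ and $l\notin L$, and otherwise sends it to zero.
Take a monomial $u_{L_0}$ of $g_t$ of degree $t$. Both $L_0$ and its
complement are nonempty. Applying these operators to $g_t$ for all
$i\in L_0$ and $l\notin L_0$ leaves only $u_{L_0}$, so $u_{L_0}\in\cS$.
Permuting the variables gives every monomial of degree $t$. Hence
$\cS=\cP_s$.
\end{proof}

The following inequality is what replaces channel symmetry. Its proof
starts by reducing to subspaces, a known feature of Brascamp--Lieb
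inequalities on finite groups \cite{christ}. We carry out the reduction by
a doubling argument of the kind used in \cite{geng}.

\begin{lemma}\label{lem:entropy}
Every random element $P$ of $\cP_r$ satisfies
\begin{equation}\label{eq:han}
\Ent(P)\le\lambda\avg_U\Ent(\pi_UP).
\end{equation}
Consequently, if $P$ is uniform on $\cP_r$ and $c=\lambda/|\cU|$, then for
all nonnegative functions $h_U$
\begin{equation}\label{eq:bl}
\E\prod_{U}h_U(\pi_UP)^c\le\prod_U\big(\E\,h_U(\pi_UP)\big)^c .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Put $\Phi(P)=\Ent(P)-\lambda\avg_U\Ent(\pi_UP)$. This is a continuous
function of the law of $P$, so it attains a maximum $M$. We must show that
$M\le0$.

Let $P,P'$ be independent copies of a maximizer, and let $S=P+P'$. Then
\begin{align*}
2\Ent(P)&=\Ent(S)+\Ent(P\mid S),\\
2\Ent(\pi_UP)&=\Ent(\pi_US)+\Ent(\pi_UP\mid\pi_US)\\
&\ge\Ent(\pi_US)+\Ent(\pi_UP\mid S).
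\end{align*}
Each conditional law of $P$ given $S$ has $\Phi\le M$. It follows that
$2M\le\Phi(S)+M$, so $S$ is again a maximizer.

Each such doubling squares the Fourier coefficients of the law, which are
real. Under repeated doubling they converge to the indicator of the group
of characters that are constant on the support of $P$. The laws therefore
converge to the uniform law on a subspace. By continuity, $M$ is the
maximum over subspaces $\cS\subseteq\cP_r$ of
\[
\phi(\cS)=\dim\cS-\lambda\avg_U\dim\pi_U\cS .
\]

Since $\pi_U(\cS\cap\cS')\subseteq\pi_U\cS\cap\pi_U\cS'$, we have
\[
\phi(\cS+\cS')+\phi(\cS\cap\cS')\ge\phi(\cS)+\phi(\cS').
\]
So the sum of two maximizers is a maximizer, and there is a unique largest
one. A linear change of variables permutes $\cU$ and hence preserves
$\phi$. The largest maximizer is therefore invariant, and by
Lemma~\ref{lem:invariant} it is $\cP_s$ for some $s\le r$. Now
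\eqref{eq:ratio} gives $M=D_m(s)-\lambda D_{m-k}(s)\le0$, which proves
\eqref{eq:han}.

For \eqref{eq:bl}, call its left side $\Sigma$ and assume $\Sigma>0$. Let
$\tilde P$ have law proportional to $\prod_Uh_U(\pi_U\,\cdot)^c$. Using
\eqref{eq:han} and $D_m(r)=\lambda D_{m-k}(r)$,
\begin{align*}
\log\Sigma
&=c\sum_U\E\log h_U(\pi_U\tilde P)+\Ent(\tilde P)-D_m(r)\\
&\le c\sum_U\Big[\E\log h_U(\pi_U\tilde P)\\
&\hspace{6em}+\Ent(\pi_U\tilde P)-D_{m-k}(r)\Big].
\end{align*}
The variable $\pi_UP$ is uniform on $2^{D_{m-k}(r)}$ points. By Jensen's
inequality, each bracket is at most $\log\E\,h_U(\pi_UP)$.
\end{proof}

We can now turn weak information on flats into strong information on the
whole space.

\begin{lemma}\label{lem:boost}
Fix $v\in\Lambda$. Let $O_u$, $u\ne v$, be obtained by sending the bits
$X_u$ over arbitrary independent channels. Let $Z$ be the Bhattacharyya
parameter of the channel from $X_v$ to $O=(O_u)_{u\ne v}$. For $U\in\cU$,
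let $Z_U$ be that of the channel from $X_v$ to
$O^U=(O_u)_{u\in v+U,\,u\ne v}$. Then
\[
Z\le\Big(\avg_UZ_U\Big)^{\lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $p_b$ and $p_b^U$ be the laws of $O$ and $O^U$ given $X_v=b$, and let
$\E_b$ be expectation given $X_v=b$. Where $p_0^Up_1^U>0$, set
$g_U=(p_1^U/p_0^U)^{1/2}$ and $g_U'=1/g_U$. Elsewhere set both to zero.
Then $\E_0g_U=\E_1g'_U=Z_U$.

Let $c=\lambda/|\cU|$, $T=\prod_Ug_U^{\,c}$ and $T'=\prod_U(g_U')^c$. We
have $TT'=1$ wherever $p_0p_1>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
Z=\sum_o\sqrt{p_0T}\sqrt{p_1T'}\le\sqrt{\E_0T\cdot\E_1T'} .
\end{equation}

Given $X$, the $O_u$ are independent. A point $u\ne v$ lies in a fraction
$(2^{m-k}-1)/(2^m-1)$ of the flats $v+U$. By \eqref{eq:read}, it lies in
at most $1/c$ of them. Fact~\ref{fact:finner} thus gives
\[
\E[T\mid X]\le\prod_Uh_U^{\,c},\qquad h_U\triangleq\E[g_U\mid X].
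\]
The function $h_U$ depends only on $X_{v+U}$. Given $X_v=b$, the
polynomial $u\mapsto X_{v+u}+b$ is uniform on $\cP_r$. So \eqref{eq:bl}
applies, and $\E_0T\le\prod_UZ_U^{\,c}$. The same argument bounds
$\E_1T'$ by the same product. The claim follows from \eqref{eq:cs} and the
inequality between the geometric and arithmetic means.
\end{proof}

\section{Generalized Upper Bound}\label{sec:upper}

For the next two lemmas we keep the assumptions $r\ge1$ and $r+k\le m-1$.
Each $U\in\cU$ partitions $\Lambda$ into $2^k$ parallel flats
$V\in\Lambda/U$. The local counterpart of $\kappa_r(B)$ is
\begin{equation}\label{eq:d}
d(B)\triangleq\avg_U\sum_{V\in\Lambda/U}\Ent(X_V\mid X_{V\setminus B}).
\end{equation}
We first check that it is not much larger than $\kappa_r(B)$. The second
estimate below uses a standard argument about Hilbert functions; compare
\cite{nie}.

\begin{lemma}\label{lem:d}
For every $B\subseteq\Lambda$,
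\[
d(B)\le\kappa_r(B)+\frac{k}{\sqrt m}\,
\min\left\{N,\frac{|B|}{1-R_r}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:d}]
Fix $U$. The inner sum in \eqref{eq:d} is the dimension of the space of
functions that vanish outside $B$ and have degree at most $r$ on each
$V\in\Lambda/U$. The indicator of $V$ has degree $k$, so these functions
have degree at most $r+k$ on $\Lambda$. Hence $d(B)\le\kappa_{r+k}(B)$.
The codimension of $\RM(r,m)$ in $\RM(r+k,m)$ is $N(R_{r+k}-R_r)$, and it
bounds $\kappa_{r+k}(B)-\kappa_r(B)$. With \eqref{eq:rate}, this gives the
first term of the minimum.

For the second term, let $\rho(t)$ be the dimension of the restriction of
$\RM(t,m)$ to $B$. By duality, $\kappa_s(B)=|B|-\rho(m-s-1)$ for $s<m$.
Order the monomials by degree and then lexicographically. Call a monomial
\emph{standard} if on $B$ it is not a linear combination of earlier ones.
Then $\rho(t)$ is the number of standard monomials of degree at most $t$.

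If $u_A$ is not standard and $i\notin A$, multiplying its relation by
$u_i$ shows that $u_iu_A$ is not standard. So every divisor of a standard
monomial is standard. Let $n_j$ count the standard monomials of degree
$j$. Counting pairs formed by one of them and a divisor of degree $j-1$
gives $jn_j\le(m-j+1)n_{j-1}$. Thus $n_j/\binom mj$ is nonincreasing in
$j$, and $\rho(t)/R_t$ is nonincreasing in $t$. As $R_{m-s-1}=1-R_s$, we
get
\begin{align*}
\kappa_{r+k}(B)-\kappa_r(B)
&=\rho(m-r-1)-\rho(m-r-k-1)\\
&\le\frac{R_{r+k}-R_r}{1-R_r}\,\rho(m-r-1).
\end{align*}
It remains to use $\rho(m-r-1)\le|B|$ and \eqref{eq:rate}.
\end{proof}

The next lemma shows that everything outside a worst cut can be decoded.

\begin{lemma}\label{lem:peel}
Let $\varepsilon>0$, and let $B^\star$ maximize
$d(B)-\sum_{v\in B}(I_v-\varepsilon)$ over all $B\subseteq\Lambda$. Then
$G=\Lambda\setminus B^\star$ satisfies
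\[
\Ent(X_G\mid Y)\le N\,2^{-\varepsilon\lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
We claim that every nonempty $A\subseteq G$ contains a point $v$ with
\begin{equation}\label{eq:onebit}
\Ent(X_v\mid X_{G\setminus A},Y)\le2^{-\varepsilon\lambda}.
\end{equation}
Granting this, start with $A=G$ and remove such points one at a time. The
chain rule then proves the lemma.

To prove the claim, let $O_u=X_u$ for $u\in G\setminus A$, let $O_u=Y_u$
for $u\in A$, and let $O_u$ be constant for $u\in B^\star$. For a flat
$V$, write $A_V=A\cap V$ and $K_V=X_{V\cap(G\setminus A)}$. Then
\begin{align}
\Ent(X_{A_V}\mid K_V)
&\ge\MI(X_{A_V};Y_{A_V}\mid K_V)\nonumber\\
&=\Ent(Y_{A_V}\mid K_V)-\sum_{v\in A_V}\Ent(Y_v\mid X_v)\nonumber\\
&\ge\sum_{v\in A_V}\big[\Ent(Y_v\mid O_{V\setminus\{v\}})
-\Ent(Y_v\mid X_v)\big]\nonumber\\
&\ge\sum_{v\in A_V}\big[I_v-\MI(X_v;O_{V\setminus\{v\}})\big].
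\label{eq:area}
\end{align}
The third line holds because conditioning reduces entropy. The last line
is data processing along the Markov chain $Y_v-X_v-O_{V\setminus\{v\}}$.

The left side of \eqref{eq:area} equals
\[
\Ent(X_V\mid X_{V\setminus(B^\star\cup A)})
-\Ent(X_V\mid X_{V\setminus B^\star}).
\]
Summed over $V\in\Lambda/U$ and averaged over $U$, it becomes
$d(B^\star\cup A)-d(B^\star)$. By the choice of $B^\star$, this is at most
$\sum_{v\in A}(I_v-\varepsilon)$. Therefore some $v\in A$ satisfies
\[
\avg_U\MI\big(X_v;O_{(v+U)\setminus\{v\}}\big)\ge\varepsilon .
\]

As $X_v$ is uniform, the terms of this average are the symmetric
capacities of the channels that define $Z_U$ in Lemma~\ref{lem:boost}. The
right side of \eqref{eq:IZ} gives
$\avg_UZ_U\le1-\varepsilon\ln2\le2^{-\varepsilon}$. The left side of
\eqref{eq:IZ} and Lemma~\ref{lem:boost} then give
\[
\Ent(X_v\mid O_{\Lambda\setminus\{v\}})\le Z\le2^{-\varepsilon\lambda}.
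\]
Since $O_{\Lambda\setminus\{v\}}$ is a function of $(X_{G\setminus A},Y)$,
this proves \eqref{eq:onebit}.
\end{proof}

Our first main result is the counterpart of \eqref{eq:strong}.

\begin{theorem}\label{thm:error}
For each $\gamma>0$ there is an $m_0(\gamma)$ with the following property.
For all $m\ge m_0(\gamma)$, all $r$, and all binary-input discrete
channels $(W_v)_{v\in\Lambda}$ with margin $\Gamma\ge\gamma$,
\begin{equation}\label{eq:error}
P_e\le2^{-2^{\gamma^2\sqrt m/20}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The sets $B=\{v\}$ and $B=\Lambda$ show that $I_v\ge\gamma$ and
$R_r\le1-\gamma$.

Suppose first that $r<m/5$. By \eqref{eq:IZ}, $Z(W_v)\le2^{-\gamma}$. When
$x$ is sent, another word $x'$ is at least as likely with probability at
most $\prod_{v:x_v\ne x'_v}Z(W_v)$; this bound needs no symmetry. The
union bound and \eqref{eq:small} give
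$\log P_e\le2^{0.73m}-\gamma2^{0.8m}$, which implies \eqref{eq:error} for
large $m$.

Now let $r\ge m/5$. Take $k=\lfloor\gamma^2\sqrt m/2\rfloor$ and
$\varepsilon=\gamma/2$. By \eqref{eq:rate},
$R_{r+k}\le1-\gamma+\gamma^2/2<1$, so $r+k\le m-1$. Lemma~\ref{lem:d}
shows that every $B$ satisfies
\[
d(B)\le\kappa_r(B)+\frac\gamma2|B|\le\sum_{v\in B}(I_v-\varepsilon).
\]
We may therefore take $B^\star=\emptyset$ in Lemma~\ref{lem:peel}.

For each output, the largest posterior probability $p$ obeys
$1-p\le-\log p$, and $-\log p$ is at most the posterior entropy. Hence
$P_e\le\Ent(X\mid Y)$. Lemma~\ref{lem:peel} and \eqref{eq:growth} now give
\[
\log P_e\le m-\frac\gamma2e^{k/10}
\le m-\frac\gamma3e^{\gamma^2\sqrt m/20}.
\]
Since $e>2$, this implies \eqref{eq:error} for large $m$.
\end{proof}

The second main result needs no margin and holds at every rate.

\begin{theorem}\label{thm:entropy}
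There is an absolute constant $C_0$ such that, for all $m\ge2$, all $r$,
and all binary-input discrete channels $(W_v)_{v\in\Lambda}$,
\[
\Ent(X\mid Y)\le\Delta+C_0\frac{N\log m}{\sqrt m}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Put $k=\lceil20\ln m\rceil$ and $\varepsilon=1/\sqrt m$. If $r<m/5$, the
claim follows from \eqref{eq:small}. If $r+k\ge m$, then
$1-R_r\le k\varepsilon$ by \eqref{eq:rate}, and the set $B=\Lambda$ gives
\[
\Ent(X\mid Y)\le\sum_v(1-I_v)\le\Delta+k\varepsilon N .
\]
So assume that $r\ge m/5$ and $r+k\le m-1$. Then $\lambda\ge m^2$ by
\eqref{eq:growth}. Set $\delta=N2^{-m^{3/2}}$, so that
$N2^{-\varepsilon\lambda}\le\delta$.

For $s\in[0,1]$, let each channel also reveal its input, independently
with probability $s$. Call the revealed set $S$ and the new output $Y^s$.
The new symmetric capacities are $I_v+s(1-I_v)$. Define
\begin{align*}
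h(s)&=\Ent(X\mid Y^s),\\
\psi(s)&=\max_B\Big[d(B)-\sum_{v\in B}
\big(I_v+s(1-I_v)-\varepsilon\big)\Big],
\end{align*}
and let $B_s$ attain the maximum. The function $\psi$ is nonnegative and
piecewise linear. At all but finitely many $s$,
\[
-\psi'(s)=\sum_{v\in B_s}(1-I_v).
\]

The equivocation is affine in each of the $N$ reveal probabilities.
Differentiating in each of them gives
\[
-h'(s)=\sum_v\eta_v,\qquad
\eta_v\triangleq\E_S\,\Ent(X_v\mid Y,X_{S\setminus\{v\}}).
\]
For every $v$ we have $\eta_v\le\Ent(X_v\mid Y_v)=1-I_v$. For
$v\notin B_s$, Lemma~\ref{lem:peel} applied to the new channels gives
$(1-s)\eta_v=\Ent(X_v\mid Y^s)\le\delta$. Hence
$-h'(s)\le-\psi'(s)+N\delta/\varepsilon$ for almost all
$s\le1-\varepsilon$.

Integrate over $[0,1-\varepsilon]$. Since
$h(1-\varepsilon)\le\varepsilon N$ and $\psi(1-\varepsilon)\ge0$, we
obtain
\[
h(0)\le\psi(0)+\varepsilon N+N\delta/\varepsilon .
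\]
By Lemma~\ref{lem:d}, $\psi(0)\le\Delta+(k+1)\varepsilon N$. The term
$N\delta/\varepsilon=\sqrt m\,2^{2m-m^{3/2}}$ is bounded by an absolute
constant. As $h(0)=\Ent(X\mid Y)$, the theorem follows.
\end{proof}

For a single channel, the cut-set conditions reduce to one condition on
the rate.

\begin{corollary}\label{cor:coset}
Let $W$ be any binary-input discrete memoryless channel. Send a uniform
word of any fixed coset of $\RM(r,m)$ over $W$, and let $\gamma>0$.
\begin{enumerate}
\item If $R_r\le I(W)-\gamma$ and $m\ge m_0(\gamma)$, then
\eqref{eq:error} holds.
\item If $R_r\ge I(W)+\gamma$ and $r\ge1$, then
$P_e\ge1-14/(\gamma^2N)$.
\item The mutual information between the word and the output is
$N\min\{R_r,I(W)\}-O(N\log m/\sqrt m)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:coset}]
Sending $X+a$ over $W$ is the same as sending $X$ over the channels
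$W_v(y\mid x)=W(y\mid x+a_v)$. All of these have $I_v=I(W)$.

Let $J$ be an information set of the code, so that $|J|=NR_r$. Every
translate $J+u$ is also an information set. A codeword supported on $B$ is
determined by its values on $B\cap(J+u)$. Averaging over $u$ gives
\begin{equation}\label{eq:density}
\kappa_r(B)\le R_r|B|,
\end{equation}
with equality for $B=\Lambda$. Thus $\Gamma=I(W)-R_r$ and
$\Delta=N\max\{R_r-I(W),0\}$. The three claims follow from
Theorems~\ref{thm:lower}--\ref{thm:entropy}.
\end{proof}

The two bounds in \eqref{eq:kesal} also extend from one bit to the whole
code.

\begin{corollary}\label{cor:block}
Let $Y^{\mathrm{E}}$ and $Y^{\mathrm{S}}$ be the outputs when each $W_v$
is replaced by the erasure channel, respectively the binary symmetric
channel, with the same Bhattacharyya parameter. With
$\xi=C_0N\log m/\sqrt m$,
\[
\MI(X;Y^{\mathrm{E}})-\xi\le\MI(X;Y)\le\MI(X;Y^{\mathrm{S}})+\xi .
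\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
The two replacements have capacities $1-Z(W_v)$ and $1-F(Z(W_v))$. By
Fact~\ref{fact:kesal}, $I_v$ lies between them. The deficiency is
nonincreasing in each $I_v$, so the claim follows from
Theorems~\ref{thm:lower} and~\ref{thm:entropy}.
\end{proof}

For symmetric channels, the left inequality holds with $\xi=0$ for every
linear code \cite{hkmu}. We end with an example in which the placement of
the channels matters.

\begin{example}
Take two channels, of any types, with symmetric capacities
$\alpha\ge\beta$.

Suppose that the worse channel is used on a hyperplane and the better one
elsewhere. The subcode supported on the hyperplane is $\RM(r-1,m-1)$,
whose rate is $R_r-O(1/\sqrt m)$. With \eqref{eq:density}, this gives
$\Gamma=\beta-R_r+O(1/\sqrt m)$. The threshold rate is the \emph{smaller}
capacity.

Suppose instead that the better channel is used on an information set $J$,
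such as the points of weight at most $r$, and the worse one elsewhere. Put
$\theta=\alpha-\beta$. Combining $\kappa_r(B)\le|B\cap J|$ with
\eqref{eq:density} gives
$\kappa_r(B)\le\theta|B\cap J|+(1-\theta)R_r|B|$, with equality for
$B=\Lambda$. It follows that $\Gamma=N^{-1}\sum_vI_v-R_r$. The margin is
now measured from the \emph{average} capacity.
\end{example}

\section{Conclusion}

On independent binary-input discrete channels known to the receiver, the
equivocation of a Reed--Muller code is given by the cut-set bound up to
$o(N)$. A fixed positive margin makes the average ML block error vanish.
Neither channel symmetry, nor identical channels, nor a random coset is
needed.

The rate achieved on a single channel is the symmetric capacity. It can be
smaller than the Shannon capacity, but by Corollary~\ref{cor:coset} no
coset of the code can exceed it. We do not provide an efficient decoder.
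Binary inputs are essential for the statement about block error: over
$\mathbb F_3$, the channel $y=x^2$ has positive symmetric capacity, yet it
cannot distinguish a word of a linear code from its negative.

\end{document}
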